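\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{Nonparametric Contextual Dynamic Pricing with Few Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With $d$ covariates and a Lipschitz reward function, the optimal regret per customer in contextual dynamic pricing is of order $n^{-1/(d+3)}$. One unit in the denominator is the cost of searching a continuum of prices. We ask whether this cost remains when the seller only has to match the best rule with $k\geq 2$ distinct prices, where the prices and the customer segments are unknown. For fixed $k$, we show that the denominator is $d+2$ if the seller may post any price, $d+2+(1-d/k)_+$ if she experiments and then commits to $k$ prices, and $d+3$ if she must announce $k$ prices before seeing each customer. The second rate has a phase transition at $k=d$. Its exponent is unchanged if the seller may commit to $o(\log n)$ prices, while $k\log n$ prices restore the first rate. For all three problems we determine the minimax rate, up to logarithmic factors, in the presence of source data under covariate shift. Independently sampled source data always pay the full cost of the price dimension, even when $k=2$.
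\end{abstract}

\section{Introduction}

In contextual dynamic pricing, a seller observes the covariates of each customer, posts a price and learns from the resulting revenue. If the expected revenue is only known to be Lipschitz, the minimax regret over $n_Q$ customers is $n_Q^{(d+2)/(d+3)}$ up to logarithmic factors \citep{slivkins}. Building on the work of \citet{ccl} on finitely many arms, \citet{wang} showed how this rate improves with $n_P$ observations from a source market under covariate shift. Their regret per customer is of order
\begin{equation}\label{eq-wang}
\min\big\{n_Q^{-1/(d+3)},\ (\kappa n_P)^{-1/(d+3+\gamma)}\big\},
\end{equation}
where $\gamma$ is the transfer exponent and $\kappa$ is the exploration coefficient. In both terms the price counts as an additional dimension.

A good pricing rule, however, often needs only a few prices. Firms commonly divide their customers into a small number of segments, and choosing the segments jointly with their prices or treatments has been studied as an optimization problem \citep{cui,zhang}. The same structure appears in \citet{wang}. In their nonparametric simulations, and in the family used for their lower bound, two prices suffice to serve every customer optimally.

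This leads to our question. Must a seller who only competes with the best $k$-price rule still pay for the price dimension, and is the answer the same for target and source data? We assume neither that the $k$ prices are known nor that $k$ prices are exactly optimal, and we place no restriction on the segments.

\subsection{List of contributions}

Firstly, we show that a seller who may post any price loses nothing, up to logarithmic factors, by not knowing the $k$ prices. The first term in \eqref{eq-wang} improves to $(k/n_Q)^{1/(d+2)}$ whenever this is smaller, and the result is sharp for every $k\geq2$.

Secondly, we show that identifying $k$ good prices can be polynomially harder than competing with them. With target data only, the minimax loss has order $n_Q^{-1/(d+2)}$ for $k\leq d$ and $n_Q^{-1/(d+3-d/k)}$ for $k>d$. A number of prices of order $\log n_Q$ is necessary and sufficient to close this gap.

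Thirdly, we show that the gain disappears if the seller must announce $k$ candidate prices before seeing each customer, even if she may change them in every round.

Finally, we determine the value of source data in all three problems. The exponent of the second term in \eqref{eq-wang} never improves.

\subsection{Notation and organization}

Let $\mathcal X=[0,1]^d$ with $d\geq1$, and let $B(x,r)$ be the closed $\ell_\infty$-ball in $\mathcal X$ with centre $x$ and radius $r$. Write $[m]=\{1,\ldots,m\}$, $u_+=\max\{u,0\}$, $n=n_Q$ and $\Lambda=\log(e+n+\kappa n_P)$. The positive constants $c$ and $C$ may change from line to line.

Section~\ref{sec-model} formulates the problems, Section~\ref{sec-alg} presents the algorithms and Section~\ref{sec-minimax} states the bounds. Section~\ref{sec-conc} concludes. All proofs are in the Appendices.

\section{Problem formulation}\label{sec-model}

We use the model of \citet{wang}. The target covariates $X_1,\ldots,X_n$ are i.i.d.\ from an unknown distribution $Q_X$. After seeing $X_t$, the seller posts $p_t\in[0,1]$. She receives a revenue $Y_t\in[0,1]$ whose conditional distribution depends only on $(X_t,p_t)$ and has mean $f(X_t,p_t)$. She also holds an independent source dataset of $n_P\geq0$ i.i.d.\ triplets $(X^P_s,p^P_s,Y^P_s)$, with $Y^P_s\in[0,1]$ and the same reward function $f$. Let $\mu$ be the distribution of $(X^P_s,p^P_s)$ and let $P_X$ be its covariate marginal.

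\begin{assumption}\label{a-lip}
The function $f$ is $C_{\rm Lip}$-Lipschitz on $[0,1]^{d+1}$ in the $\ell_\infty$-norm.
\end{assumption}

\begin{assumption}\label{a-q}
For all $x\in{\rm supp}(Q_X)$ and $r\in(0,1]$, we have $c_Qr^d\leq Q_X(B(x,r))\leq C_Qr^d$.
\end{assumption}

\begin{assumption}\label{a-p}
For given $\gamma\in[0,\infty)$ and $\kappa\in[0,1]$,
\begin{align*}
P_X(B(x,r))&\geq c_\gamma r^\gamma Q_X(B(x,r)), && x\in{\rm supp}(Q_X),\ r\in(0,1],\\
\mu\big(B(x,r)\times[p-r,p+r]\big)&\geq 2\kappa rP_X(B(x,r)), && x\in{\rm supp}(P_X),\ 0<r\leq p\leq 1-r.
\end{align*}
\end{assumption}

Assumption~\ref{a-p} bounds the transfer exponent \citep{km} from above and the exploration coefficient \citep{ccl,wang} from below. Let $\mathcal I$ be the class of instances satisfying the three assumptions with given positive constants $C_{\rm Lip},c_Q,C_Q,c_\gamma$.

A \emph{menu} is a finite set $S\subset[0,1]$ from which the seller picks a price for each customer. For $X\sim Q_X$, define
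\[
V(S)=\E\max_{p\in S}f(X,p)\quad\mbox{and}\quad V_k=\sup_{|S|\leq k}V(S).
\]
Thus $V_k$ is the revenue of the best rule taking at most $k$ values, and $V_\infty=\E\max_pf(X,p)$ is the usual benchmark. The \emph{$k$-price regret} of a possibly randomized policy is
\[
R_k=\sum_{t=1}^n\big\{V_k-\E f(X_t,p_t)\big\}.
\]
It equals the usual regret when $V_k=V_\infty$.

\begin{definition}[Three protocols]\
\begin{itemize}
\item[(U)] \emph{Unrestricted prices.} The seller may post any price, and her loss is $R_k$.
\item[(C)] \emph{Committed menu.} The seller may post any price for $n$ rounds. She then outputs a menu $\widehat S$ with $|\widehat S|\leq k$ and a rule $\widehat\pi\colon\mathcal X\to\widehat S$. Her loss on a new customer $X$ is $\mathcal L_k=V_k-\E f(X,\widehat\pi(X))$.
\item[(A)] \emph{Announced menus.} Before seeing $X_t$, the seller chooses a menu $S_t$ with $|S_t|\leq k$. She then sees $X_t$ and posts a price in $S_t$. Her loss is $R_k$.
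\end{itemize}
\end{definition}

\section{Pricing algorithms}\label{sec-alg}

We present the two algorithms that improve on \eqref{eq-wang}. Both use target data only. Protocol (A), and the regimes in which the source data dominate, need only standard methods, which are given in Appendix~\ref{app-upper}. Let $\lambda=\lceil C_0\Lambda\rceil$ for a sufficiently large constant $C_0$.

\medskip\noindent\textbf{Discretization.}
Given an integer $L\geq1$, let $\eps=2^{-L}$ and $K=1/\eps$. We identify $j\in[K]$ with the price $\bar p_j=(j-1/2)\eps$. Post arbitrary prices to the first $n_0=\lceil c_Q^{-1}(2/\eps)^d\lambda\rceil$ customers. Among their covariates, choose a maximal subset $z_1,\ldots,z_M$ with pairwise distances greater than $\eps$. \emph{Cell} $i$ consists of the points whose nearest centre is $z_i$, with ties broken by index. From then on, the algorithms use a covariate only through its cell.

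\begin{algorithm}[ht]
\caption{Price tournament, for protocol (U)}\label{alg-1}
\begin{algorithmic}[1]
\State Discretize. Set $\bar k\gets\min\{k,K\}$, and give each cell $i$ the incumbent price $\pi(i)\gets1$.
\For{levels $\ell=1,\ldots,L$}
\State $\mathcal A\gets[K]$, \ $m_\ell\gets\lambda\bar k2^{L-\ell}$, \ $\tau_\ell\gets\lceil8c_Q^{-1}(2/\eps)^dm_\ell\lambda4^\ell\rceil$
\While{$\mathcal A\neq\emptyset$}\Comment{one \emph{stage}}
\State Put each $j\in\mathcal A$ on the shortlist $\mathcal C_i$ of each cell $i$ independently, with probability $\xi=\min\{1,m_\ell/|\mathcal A|\}$.
\State Over the next $\tau_\ell$ customers, run a race of depth $\ell$ on $\mathcal C_i\cup\{\pi(i)\}$ in each cell $i$.
\State Replace each $\pi(i)$ by the winner of its race.
\State Keep in $\mathcal A$ the $\lfloor|\mathcal A|/2\rfloor$ prices that are incumbents in the most cells.
\EndWhile
\EndFor
\State Post the incumbents until the horizon ends.
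\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Races.}
A race is a version of successive elimination \citep{evendar}. In phase $s=1,\ldots,\ell$, every surviving price is posted to $\lambda4^s$ customers of the cell. A price is eliminated if its average revenue in this phase is more than $4\cdot2^{-s}$ below the largest such average. The incumbent wins if it survives. Otherwise, the price with the largest average in phase $\ell$ wins. The remaining customers of the stage receive the winner. If the stage ends before the race does, the incumbent wins.

\medskip\noindent\textbf{Halving.}
Only $M$ races are won in a stage, so a discarded price has won at most $2M/|\mathcal A|$ of them. Since it entered a random set of races, there are few cells in which it could have won. This inference is accurate enough because $K\leq CM$, which holds for every $d\geq1$.

\begin{algorithm}[ht]
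\caption{Block probing, for protocol (C)}\label{alg-2}
\begin{algorithmic}[1]
\State Discretize. Split $[K]$ into $N_{\rm b}=\lceil K^{\min\{1,d/k\}}\rceil$ blocks of size at most $\lceil K/N_{\rm b}\rceil$.
\State Let $\mathcal G$ consist of the unions of at most $k$ blocks, and probe $\mathcal G$.
\State Let $\widehat S$ maximize $\widehat v(S)$ over $S\subset[K]$ with $1\leq|S|\leq k$.\Comment{See \eqref{eq-vhat}}
\State In each cell, post each price of $\widehat S$ to $4^L$ new customers. Let $\widehat\pi$ choose the price with the largest average.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Probes.}
To probe a family $\mathcal G$ of sets of prices, create $4^{L-\ell}$ probes of level $\ell$ for each $G\in\mathcal G$ and each $\ell=0,\ldots,L$. Each probe is placed in the cell of a new customer, whose revenue is ignored. It requests $4^\ell$ observations from that cell at each price in $G$. Once all probes are placed, each cell serves its requests in a fixed order as customers arrive, with one customer per observation.

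Let $\bar Y_j(N)$ be the average of the first $N$ observations of a probe at price $j$. For $S\subset G$, a probe of level $\ell$ reports
\[
Z(S)=\max_{j\in S}\bar Y_j(4^\ell)-\max_{j\in S}\bar Y_j(4^{\ell-1}),
\]
where the second term is omitted if $\ell=0$. For each $S$, fix one $G\in\mathcal G$ containing it and set
\begin{equation}\label{eq-vhat}
\widehat v(S)=\sum_{\ell=0}^L\big\{\mbox{average of $Z(S)$ over the level-$\ell$ probes of $G$}\big\}.
\end{equation}
This is a multilevel Monte Carlo estimator \citep{giles}. It needs only one probe of full precision for each $G$. If the customers run out, Algorithm~\ref{alg-2} returns an arbitrary price.

\section{Minimax optimality}\label{sec-minimax}

Let $d_k=d+2+(1-d/k)_+$ and $\rho_P=(1+\kappa n_P)^{-1/(d+3+\gamma)}$. Define
\begin{align*}
\rho_{\rm U}&=\min\big\{(k/n)^{1/(d+2)},\ n^{-1/(d+3)},\ \rho_P\big\},\\
\rho_{\rm C}&=\min\big\{n^{-1/d_k},\ \rho_P\big\}+n^{-1/2},\\
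\rho_{\rm A}&=\min\big\{n^{-1/(d+3)},\ \rho_P\big\}+n^{-1/2}.
\end{align*}
The term $n^{-1/2}$ is the cost of learning $Q_X$, on which the best menu depends. It matters only when the source dataset is very large.

\begin{theorem}\label{thm-upper}
Let $k\geq2$. There are policies for which the following hold on every instance in $\mathcal I$.
\begin{itemize}
\item[(i)] Under protocol (U), $R_k\leq C\Lambda^4n\rho_{\rm U}$.
\item[(ii)] Under protocol (C), $\mathcal L_k\leq C\Lambda^2\rho_{\rm C}$.
\item[(iii)] Under protocol (A), $R_k\leq C\Lambda^{1/2}n\rho_{\rm A}$.
\end{itemize}
In (i), $k=\infty$ is allowed and $C$ depends only on $d$, $\gamma$, $C_{\rm Lip}$, $c_Q$, $C_Q$ and $c_\gamma$. In (ii) and (iii), $k$ is finite and $C$ also depends on $k$.
\end{theorem}

The next result shows that all three bounds are sharp up to logarithmic factors.

\begin{theorem}\label{thm-lower}
Let $k\geq2$, $c_Q\leq1/2$, $C_Q\geq2^{d+1}$ and $c_\gamma\leq3^{-d}$. Every policy satisfies the following.
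\begin{itemize}
\item[(i)] Under protocol (U), $\sup_{\mathcal I}R_k\geq cn\rho_{\rm U}$. This holds even if $V_k=V_\infty$ and the seller is given an optimal menu.
\item[(ii)] Under protocol (C), $\sup_{\mathcal I}\mathcal L_k\geq\sup_{\mathcal I}\{V_k-\E V(\widehat S)\}\geq c\Lambda^{-k}\rho_{\rm C}$.
\item[(iii)] Under protocol (A), $\sup_{\mathcal I}R_k\geq c\Lambda^{-k}n\rho_{\rm A}$.
\end{itemize}
The range of $k$ and the dependence of the constants are as in Theorem~\ref{thm-upper}.
\end{theorem}

The exponent $d_k$ has a counting explanation. With $n=m\eps^{-(d+2)}$ customers, each of the $\eps^{-d}$ cells can evaluate about $m$ of the $1/\eps$ prices to accuracy $\eps$. The value of a menu depends on how its prices complement each other, which is visible only where all $k$ are evaluated together. For a typical menu this happens in $\eps^{-d}(m\eps)^k$ cells. Requiring this number and $m$ to be at least one gives $n\geq\eps^{-d_k}$. Theorem~\ref{thm-upper} shows that one such cell is enough. Theorem~\ref{thm-lower} shows that the requirement cannot be avoided by adaptive or less accurate evaluations.

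\begin{remark}[The value of source data]
For fixed $k$, source data improve the rate under protocol (U) only when $\kappa n_P\gg n^{(d+3+\gamma)/(d+2)}$. Even when $\gamma=0$ and $\kappa=1$, the source dataset must be polynomially larger than the target horizon. Under protocol (C) the design alone accounts for such a gap. The proof of Theorem~\ref{thm-lower}(ii) shows that $N$ observations with uniform covariates and independent uniform prices identify a menu only at rate $N^{-1/(d+3)}$. The probes attain $N^{-1/d_k}$, although their prices are set without looking at any revenue.
\end{remark}

The closest work is \citet{wang}, whose rate \eqref{eq-wang} is the case $k=\infty$ of part (i). Our results also bear on the proof of their lower bound, in the version of January 2025. Each reward function in that proof has positive or negative bumps centred at one common price, so $V_2=V_\infty$. By Theorem~\ref{thm-upper}(i), a single policy has regret $O(n^{(d+1)/(d+2)}\log^4n)$ on all such instances without source data. That family therefore cannot yield a lower bound of order $n^{(d+2)/(d+3)}$. The rate they state is nevertheless correct, as Theorem~\ref{thm-lower}(i) confirms. Further comparisons are in Appendix~\ref{app-compare}.

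We end with the case of target data only.

\begin{corollary}
Let $n_P=0$, fix $2\leq k<\infty$ and take the constants as in Theorem~\ref{thm-lower}. Up to logarithmic factors, the minimax losses under protocols (U), (C) and (A) are, respectively,
\[
n^{\frac{d+1}{d+2}},\qquad n^{-\frac{1}{d+2+(1-d/k)_+}}\qquad\mbox{and}\qquad n^{\frac{d+2}{d+3}}.
\]
\end{corollary}

For $k>d$, commitment thus has a polynomial cost per customer. This cost persists when $k$ prices are exactly optimal and the seller is allowed a few more.

\begin{proposition}\label{prop-large}
Let $n_P=0$, $n\geq2$ and $d<k<\infty$, and take the constants as in Theorem~\ref{thm-lower}. Allow $|\widehat S|\leq k'$ in protocol (C), while keeping the benchmark $V_k$.
\begin{itemize}
\item[(i)] If $k'=\lceil k\log n\rceil$, some policy has $\sup_{\mathcal I}\mathcal L_k\leq C\Lambda^{5/2}n^{-1/(d+2)}$.
\item[(ii)] If $k\leq k'\leq k+\log(n)/(4d+12)$, every policy has $\mathcal L_k\geq c2^{-k'}n^{-1/(d+3-d/k)}$ on some instance in $\mathcal I$ with $V_k=V_\infty$. The constant $c$ does not depend on $k'$.
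\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec-conc}

We have determined when a benchmark with few prices removes the cost of the price dimension. The cost can be removed by concentrating each price on a few small groups of similar customers. Neither announced menus nor independently sampled source data permit this in the worst case.

Several questions remain. Our bounds differ by logarithmic factors, and those for protocols (C) and (A) treat $k$ as fixed. Our policies take $k$ as an input, and they use $\gamma$ and $\kappa$ to choose between source and target data, so the cost of adaptation is open. It would also be interesting to find the rates under concavity in the price, which our lower bound instances do not satisfy.

\appendix
\section*{Appendices}

Appendix~\ref{app-compare} compares our results with earlier work. Appendices~\ref{app-upper}, \ref{app-lower} and \ref{app-large} prove Theorem~\ref{thm-upper}, Theorem~\ref{thm-lower} and Proposition~\ref{prop-large}.

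We use Chernoff's bounds in the following form. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\P(Z\leq\E Z/2)\leq e^{-\E Z/8}$, and $\P(Z\geq2u)\leq e^{-u/3}$ for $u\geq\E Z$. We also use two facts about the sub-Gaussian norm \citep[Chapter 2]{vershynin}. The squared norm of a sum of independent centred variables is at most $C$ times the sum of their squared norms. The largest absolute value of $N$ variables of norm at most $\sigma$ has norm, and hence mean, at most $C\sigma\sqrt{\log(2N)}$.

\section{Comparisons with related work}\label{app-compare}

\begin{itemize}
\item \citet{azizi} compete with the best $k$ of $K$ arms over $M$ bandit tasks, which is the finite analogue of protocol (U). Their tasks arrive one after another, whereas our cells are interleaved. Without an identifiability condition, their bound is $k^{4/3}n(K/M)^{1/3}+k^{3/2}\sqrt{nM}$ up to logarithmic factors. With $K=1/\eps$ and $M=\eps^{-d}$, its first term is of larger order than $n\eps$ for $d<4$. Algorithm~\ref{alg-1} attains the order $\sqrt{knM}$ in every dimension.

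\item \citet{sjr} seek the $k$ arms with the largest expected maximum, and obtain lower bounds from correlations of order $k$. Our planted priors use this idea. Their learner queries at most $k$ coordinates of a fresh random vector in each round. Here there are only $\eps^{-d}$ vectors, and the seller may revisit them and spread noisy observations over any number of coordinates. Handling this freedom produces the exponent $d_k$.

\item Moment matching for nonsmooth functionals is due to \citet{lepski}. \citet{baharav} show that adaptive sampling improves on uniform sampling for several functionals of a distribution of arm means.

\item The halving step is in the spirit of \citet{karnin}, and of the halving argument for Condorcet winning sets in \citet{elkind}. The proof of Theorem~\ref{thm-lower}(i) is the standard argument of \citet{auer}, applied cell by cell as in \citet{slivkins}. Proposition~\ref{prop-large}(i) uses the greedy method of \citet{nwf}.
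\end{itemize}

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

\subsection{Proof of Theorem \ref{thm-upper}}

We analyse each procedure as if it ran to completion on an infinite stream of customers. In every use, $1/\eps\leq Ce^\Lambda$, so $L\leq C\Lambda$. Call an event \emph{negligible} if its probability is at most $2e^{-c\lambda}$. The number of negligible events below is polynomial in $e^\Lambda$. For $C_0$ large, their union therefore has probability at most $1/n$.

Given the cells, let $q_i$ be the $Q_X$-mass of cell $i$, and define
\[
\theta_{ij}=\E\{f(X,\bar p_j)\mid X\in\mbox{cell }i\},\qquad v(S)=\sum_{i=1}^Mq_i\max_{j\in S}\theta_{ij}.
\]
Successive revenues at price $j$ in cell $i$ are i.i.d.\ with mean $\theta_{ij}$. Let $S^*$ maximize $v$ over subsets of $[K]$ of size at most $k$. By Lemma~\ref{lem-cells}, in Steps 1--3 we may condition on cells satisfying
\begin{equation}\label{eq-cells}
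c_Q(\eps/2)^d\leq q_i\leq C_Q(2\eps)^d,\qquad M\leq C\eps^{-d},\qquad V_k\leq v(S^*)+C\eps.
\end{equation}

\medskip\noindent\textbf{Step 1: Protocol (U) with target data.}
Let $\rho=\min\{(k/n)^{1/(d+2)},n^{-1/(d+3)}\}$, and run Algorithm~\ref{alg-1} with $\eps\in(\rho/4,\rho/2]$. Since $\bar k\leq k$ and $\bar k\leq1/\eps$,
\begin{equation}\label{eq-budget}
\bar k\eps^{-(d+2)}\leq Cn.
\end{equation}

\medskip\noindent\textbf{Step 1.1: A good event.}
Consider a stage of level $\ell$, with incumbents $\pi$ at its start. Let $r=2^{-\ell}$, and for $j\in\mathcal A$ define
\[
F_j=\big\{i\colon\ \theta_{ij}>\theta_{ij'}+6r\ \mbox{ for all }j'\in(\mathcal C_i\setminus\{j\})\cup\{\pi(i)\}\big\}.
\]
This set is determined by the past and by the shortlisting of prices other than $j$. Given these, the number of cells in $F_j$ that shortlist $j$ is binomial with parameters $|F_j|$ and $\xi$. By Chernoff's and Hoeffding's bounds, outside negligible events the following hold in every stage.
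\begin{itemize}
\item[(a)] Every shortlist has at most $2m_\ell$ prices.
\item[(b)] Every cell receives at least $4m_\ell\lambda4^\ell$ customers.
\item[(c)] Every average computed in phase $s$ of a race is within $2^{-s}$ of its mean.
\item[(d)] If $\xi|F_j|\geq\lambda$, then at least $\xi|F_j|/2$ cells of $F_j$ shortlist $j$.
\end{itemize}
We work on this event. A race needs at most $3m_\ell\lambda\sum_{s\leq\ell}4^s\leq4m_\ell\lambda4^\ell$ customers. Hence all races finish and Lemma~\ref{lem-race} applies. In particular, $\theta_{i\pi(i)}$ never decreases.

\medskip\noindent\textbf{Step 1.2: No price improves many cells.}
We claim that at the end of level $\ell$, and at all later times,
\begin{equation}\label{eq-stable}
\sum_iq_i\one\{\theta_{ij}>\theta_{i\pi(i)}+12\cdot2^{-\ell}\}\leq C2^\ell\eps/\bar k\quad\mbox{for all }j\in[K].
\end{equation}
By monotonicity, it suffices to prove this just after the stage of level $\ell$ in which $j$ is discarded. If $\xi=1$ in that stage, then $j$ enters every race and the sum is zero.

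Suppose that $\xi<1$. Then $|\mathcal A|$ is a power of two greater than one. Each of the $|\mathcal A|/2$ retained prices wins at least as many races as $j$, so $j$ wins at most $2M/|\mathcal A|$. A winner is within $6r$ of the best entrant, so $j$ wins in every cell of $F_j$ that shortlists it. By (d),
\[
|F_j|\leq\xi^{-1}\max\{\lambda,4M/|\mathcal A|\}\leq(\lambda K+4M)/m_\ell.
\]
If $\theta_{ij}$ exceeds the mean of the winner by more than $12r$, then it exceeds the mean of every entrant by more than $6r$, and so $i\in F_j$. Since $K\leq\eps^{-d}$, \eqref{eq-cells} bounds the total mass of these cells by $C\lambda/m_\ell=C2^\ell\eps/\bar k$. This proves \eqref{eq-stable}.

Let $\Delta_i=(\max_{j\in S^*}\theta_{ij}-\theta_{i\pi(i)})_+$ and $\Delta(\pi)=\sum_iq_i\Delta_i$. As $\Delta_i\leq1$,
\[
\Delta_i\leq12\cdot2^{-\ell}+\sum_{s=1}^\ell24\cdot2^{-s}\one\{\Delta_i>12\cdot2^{-s}\}.
\]
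Apply \eqref{eq-stable} at each level $s\leq\ell$ to the at most $\bar k$ prices in $S^*$. Once $\ell\geq0$ levels are complete, this gives
\begin{equation}\label{eq-deficit}
\Delta(\pi)\leq12\cdot2^{-\ell}+CL\eps.
\end{equation}

\medskip\noindent\textbf{Step 1.3: Regret decomposition.}
For $t>n_0$, let $i_t$ be the customer's cell and $j_t$ the posted price. Let $\pi_t$ be the incumbents at the start of the current stage, or the final incumbents if all stages are over. Since $i_t$ is independent of $\pi_t$,
\[
v(S^*)-\E\theta_{i_tj_t}\leq\E\Delta(\pi_t)+\E(\theta_{i_t\pi_t(i_t)}-\theta_{i_tj_t})_+.
\]
Both integrands are at most one, so the complement of the good event contributes at most $2$ in total. On the good event, the first is bounded by \eqref{eq-deficit}. The second vanishes once the race in cell $i_t$ has ended. By Lemma~\ref{lem-race}, its sum over a race of depth $\ell$ is at most
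\[
3m_\ell\sum_{s=1}^\ell\lambda4^s\cdot12\cdot2^{-s}\leq72m_\ell\lambda2^\ell.
\]
Each level has $L+1$ stages, and $m_\ell2^\ell=\lambda\bar k/\eps$. Therefore
\begin{align*}
R_k&\leq n_0+C+CLn\eps+(L+1)\sum_{\ell=1}^L\big(24\cdot2^{-\ell}\tau_\ell+72Mm_\ell\lambda2^\ell\big)\\
&\leq C\Lambda n\eps+C\Lambda^4\bar k\eps^{-(d+1)}\leq C\Lambda^4n\rho,
\end{align*}
where the last inequality follows from \eqref{eq-budget}. No constant in Step 1 depends on $k$.

\medskip\noindent\textbf{Step 2: Protocol (C) with target data.}
In Algorithm~\ref{alg-2}, $|\mathcal G|\leq N_{\rm b}^k\leq2^k\eps^{-d}$. Each member of $\mathcal G$ has at most $2kK^{(1-d/k)_+}$ prices, and every menu of at most $k$ grid prices lies in some member. By Lemma~\ref{lem-probe}, outside negligible events the algorithm uses at most $C_1\Lambda\eps^{-d_k}$ customers for a constant $C_1$. Run to completion, it satisfies
\[
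v(S^*)-\E f(X,\widehat\pi(X))\leq2\E\max_{1\leq|S|\leq k}|\widehat v(S)-v(S)|+C\Lambda^{1/2}\eps\leq C\Lambda^{3/2}\eps.
\]
Take the largest $L\geq1$ with $C_1\Lambda\eps^{-d_k}\leq n$. Then $\eps\leq C(\Lambda/n)^{1/d_k}$, and \eqref{eq-cells} gives $\mathcal L_k\leq C\Lambda^2n^{-1/d_k}$. If there is no such $L$, then $n\leq C\Lambda$ and this bound is trivial.

\medskip\noindent\textbf{Step 3: Protocol (A) with target data.}
Discretize with $\eps\in(\rho/4,\rho/2]$, where now $\rho=n^{-1/(d+3)}$, and count rounds from the end of the discretization. Before round $t$, let $N_{ij}$ and $\bar Y_{ij}$ be the number and the average of the revenues at $(i,j)$. Let $\widehat q_t$ be the empirical distribution of the cells, arbitrary for $t=1$. Set $I_{ij}=\min\{1,\bar Y_{ij}+(\lambda/N_{ij})^{1/2}\}$, with $I_{ij}=1$ if $N_{ij}=0$. Announce a menu $S_t$ maximizing $\sum_i\widehat q_{t,i}\max_{j\in S}I_{ij}$ over $|S|\leq k$, and post the price $j_t\in S_t$ maximizing $I_{i_tj}$.

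Outside negligible events, $0\leq I_{ij}-\theta_{ij}\leq2(\lambda/\max\{N_{ij},1\})^{1/2}$ at all times. When this holds before round $t$,
\[
v(S^*)\leq\sum_iq_i\max_{j\in S_t}I_{ij}+2\|\widehat q_t-q\|_1=\E(I_{i_tj_t}\mid\mbox{past})+2\|\widehat q_t-q\|_1.
\]
By the Cauchy--Schwarz inequality, $\E\|\widehat q_t-q\|_1\leq C(M/t)^{1/2}$, and the differences $I_{i_tj_t}-\theta_{i_tj_t}$ sum to at most $C(\lambda MKn)^{1/2}$. Hence
\[
R_k\leq n_0+C+Cn\eps+C(\lambda MKn)^{1/2}.
\]
We may replace $n_0$ by $\min\{n_0,n\}\leq(n_0n)^{1/2}$, and so $R_k\leq C\Lambda^{1/2}n\rho$.

\medskip\noindent\textbf{Step 4: Source data.}
We may assume $\kappa n_P\geq1$, since otherwise $\rho_P\geq1/2$ and the bounds in this step are trivial. Take the grid and the estimator $\widehat f$ of Lemma~\ref{lem-source}. Under protocol (U), posting the grid price that maximizes $\widehat f(X_t,\cdot)$ gives $R_k\leq R_\infty\leq C\Lambda^{1/2}n\rho_P$.

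For the other protocols, let $S_t$ maximize $\sum_{s<t}\max_{p\in S}\widehat f(X_s,p)$ over menus of at most $k$ grid prices. Post the price in $S_t$ that maximizes $\widehat f(X_t,\cdot)$. Given the source data, the summands are i.i.d.\ and lie in $[0,1]$, and there are at most $K^k$ menus. Thus $S_t$ maximizes $\int\max_{p\in S}\widehat f(x,p)\,dQ_X(x)$ up to an expected error of $C(\Lambda/t)^{1/2}$. By Lemma~\ref{lem-source},
\[
V_k-\E f(X_t,p_t)\leq C\Lambda^{1/2}(\rho_P+t^{-1/2}).
\]
Sum over $t\leq n$ for protocol (A), and take $t=n+1$ for protocol (C). In each protocol, using whichever of the target and source policies has the smaller rate proves the theorem.\qed

\subsection{Auxiliary results}

\begin{lemma}\label{lem-cells}
The bounds \eqref{eq-cells} hold with probability at least $1-(2/\eps)^de^{-\lambda}$.
\end{lemma}
\begin{proof}
Divide $\mathcal X$ into cubes of side $\eps/2$, and choose a point of ${\rm supp}(Q_X)$ in each cube that contains one. By Assumption~\ref{a-q}, with the stated probability each chosen point is within $\eps/2$ of one of the first $n_0$ covariates. By maximality, every point of the support is then within $2\eps$ of the centre of its cell. Cell $i$ also contains $B(z_i,\eps/2)$. This gives the bounds on $q_i$, and hence on $M$. For $x$ in the support and in cell $i$, we have $|f(x,\bar p_j)-\theta_{ij}|\leq4C_{\rm Lip}\eps$. Rounding a menu to the grid gives the last bound.
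\end{proof}

\begin{lemma}\label{lem-race}
Suppose that a race of depth $\ell$ finishes, and that each average in phase $s$ is within $2^{-s}$ of its mean. Define the gap of an entrant as the largest mean among entrants minus its own mean. Then a price posted in phase $s$ has gap at most $12\cdot2^{-s}$. The gap of the winner is at most $6\cdot2^{-\ell}$, and at most the gap of the incumbent.
\end{lemma}
\begin{proof}
Differences of means are estimated to within $2\cdot2^{-s}$ in phase $s$. Hence a best entrant is never eliminated, a survivor of phase $s$ has gap at most $6\cdot2^{-s}$, and a price eliminated in phase $s$ has gap greater than $2\cdot2^{-s}$. Since all gaps are at most one, the first two claims follow. If the incumbent is eliminated, its gap exceeds $2\cdot2^{-\ell}$, whereas the price with the largest final average has gap at most $2\cdot2^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem-probe}
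Assume \eqref{eq-cells}. Let $\mathcal G$ consist of at most $2^k\eps^{-d}$ sets of at most $m$ grid prices. Let $\mathcal S$ consist of at most $K^k$ menus, each contained in a member of $\mathcal G$. Outside negligible events, probing $\mathcal G$ uses at most $C\Lambda m\eps^{-(d+2)}$ customers. Moreover,
\[
\E\max_{S\in\mathcal S}|\widehat v(S)-v(S)|\leq C\Lambda^{3/2}\eps.
\]
Given any $\widehat S$ of size at most $m$, the last line of Algorithm~\ref{alg-2} obeys the same bound on the number of customers, and its rule has expected revenue at least $v(\widehat S)-C\Lambda^{1/2}\eps$.
\end{lemma}
\begin{proof}
Placing the probes takes at most $C\eps^{-(d+2)}$ customers. The number of observations requested from cell $i$ is a sum of independent variables in $[0,m4^L]$, with mean at most $|\mathcal G|(L+1)m4^Lq_i\leq C\Lambda m4^L$. By Chernoff's bounds, outside negligible events it is at most $C\lambda m4^L$, and a further $C\lambda m4^L\eps^{-d}$ customers serve all requests.

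The probes are independent, and each lies in cell $i$ with probability $q_i$. Given its cell, $\max_{j\in S}|\bar Y_j(4^\ell)-\theta_{ij}|$ has sub-Gaussian norm at most $C\Lambda^{1/2}2^{-\ell}$. The expectations in \eqref{eq-vhat} telescope, so
\[
|\E\widehat v(S)-v(S)|=\Big|\E\max_{j\in S}\bar Y_j(4^L)-v(S)\Big|\leq C\Lambda^{1/2}\eps.
\]
For $\ell\geq1$, compare both maxima in $Z(S)$ with $\max_{j\in S}\theta_{ij}$. This shows that a level-$\ell$ report has sub-Gaussian norm at most $C\Lambda^{1/2}2^{-\ell}$, which is trivial for $\ell=0$. The squared norm of $\widehat v(S)-\E\widehat v(S)$ is therefore at most
\[
C\sum_{\ell=0}^L\frac{\Lambda4^{-\ell}}{4^{L-\ell}}\leq C\Lambda^2\eps^2.
\]
Taking the maximum over $\mathcal S$ costs a further factor $C\Lambda^{1/2}$.

The last line of the algorithm requests at most $m4^L$ observations per cell. In each cell it loses at most twice the largest error of its averages, and this error has mean at most $C\Lambda^{1/2}\eps$.
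\end{proof}

\begin{lemma}\label{lem-source}
Let $\kappa n_P\geq1$, $K=\lceil1/\rho_P\rceil$, $\eps=1/K$ and $\bar p_j=(j-1/2)\eps$. Let $\widehat f(x,\bar p_j)$ be the average revenue of the source observations within distance $\eps/2$ of $(x,\bar p_j)$, or zero if there are none. For every $x\in{\rm supp}(Q_X)$,
\[
\E\max_{j\in[K]}|\widehat f(x,\bar p_j)-f(x,\bar p_j)|\leq C\Lambda^{1/2}\rho_P.
\]
\end{lemma}
\begin{proof}
By Assumptions~\ref{a-q} and \ref{a-p}, $x\in{\rm supp}(P_X)$, and each average has at least $c\kappa n_P\eps^{d+1+\gamma}\geq cK^2$ terms in expectation. All of them have at least $cK^2/2$ terms, except with probability $Ke^{-cK^2/8}\leq C\eps$. Given such a design, each bias is at most $C\eps$ and each centred average has sub-Gaussian norm at most $C\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{app-lower}

\subsection{Proof of Theorem \ref{thm-lower}}

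\noindent\textbf{Step 1: Constructing the instances.}
In parts (i), (ii) and (iii), respectively, let $\rho$ be
\[
\rho_{\rm U},\qquad\min\{n^{-1/d_k},\rho_P\}\qquad\mbox{and}\qquad\min\{n^{-1/(d+3)},\rho_P\}.
\]
Let $K=\lceil1/(c_0\rho)\rceil$ and $\eps=1/K$, where $c_0$ is a small constant. Then $K\geq1/c_0$ is as large as we wish, $\eps\geq c_0\rho/2$, $\log K\leq C\Lambda$ and
\begin{equation}\label{eq-source-small}
\kappa n_P\eps^{d+3+\gamma}\leq c_0.
\end{equation}
Divide $\mathcal X$ into $M=K^d$ cubes of side $\eps$, again called cells, with centres $x_i$. The \emph{core} of cell $i$ is $B(x_i,\eps/4)$. \emph{Slot} $j$ is the interval $[(j-1)\eps,j\eps)$, with midpoint $\bar p_j$. For $j\leq K/2$, \emph{box} $(i,j)$ is the product of core $i$ and slot $j$.

\medskip\noindent\textbf{Rewards.}
Let $b=\min\{C_{\rm Lip},1\}\eps/6$, and define
\[
\varphi_i(x)=(1-4\|x-x_i\|_\infty/\eps)_+,\qquad\psi_j(p)=(1-2|p-\bar p_j|/\eps)_+.
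\]
In this appendix, $\theta=(\theta_{ij})$ denotes a matrix of parameters in $[0,1]$. Revenues are Bernoulli with mean
\[
f_\theta(x,p)=\frac12+b\sum_{i\leq M}\sum_{j\leq K/2}\theta_{ij}\varphi_i(x)\psi_j(p).
\]
The summands are nonnegative and $(6/\eps)$-Lipschitz, and at most one is nonzero at any point. Their sum equals their maximum, so Assumption~\ref{a-lip} holds. We have $\int\varphi_i=\omega\eps^d$, where $\omega>0$ depends only on $d$.

\medskip\noindent\textbf{Covariates and source prices.}
Let $Q_X$ be uniform, which satisfies Assumption~\ref{a-q}. Let $P_X$ have density $\eps^\gamma$ on the cores and $(1-2^{-d}\eps^\gamma)/(1-2^{-d})\geq1$ elsewhere, so that every cell has mass $\eps^d$. If $r\leq\eps$, this density is at least $r^\gamma$. If $r>\eps$, whole cells make up at least a fraction $3^{-d}$ of $B(x,r)$. Let the source price be independent of the covariate, with density $\kappa$ on $[0,1/2]$ and $2-\kappa$ elsewhere. Then Assumption~\ref{a-p} holds. By \eqref{eq-source-small}, the expected number of source observations in a box is at most $c_0K^2$.

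\medskip\noindent\textbf{Data.}
Attach to each box independent signs $Z_{ij1},Z_{ij2},\ldots$ with mean $2b\theta_{ij}$. The $s$th observation in box $(i,j)$, at a point $(x,p)$, can be generated as follows. It equals $(1+Z_{ijs})/2$ with probability $\varphi_i(x)\psi_j(p)$, and is a fair coin otherwise. Observations outside the boxes are fair coins.

By the \emph{data} we mean all covariates, source prices and auxiliary randomness, together with the signs that have been used. All decisions of the seller are functions of the data. If $N_{ij}$ signs have been used in box $(i,j)$, the likelihood of $\theta$ is proportional to
\begin{equation}\label{eq-lik}
\prod_{i,j}\prod_{s\leq N_{ij}}(1+2b\theta_{ij}Z_{ijs}).
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of (i).}
Let $m=\min\{k,\lfloor K/2\rfloor\}\geq2$. Draw $\sigma_1,\ldots,\sigma_M$ independently and uniformly from $[m]$, and set $\theta_{ij}=\one\{j=\sigma_i\}$. The fixed menu $\{\bar p_1,\ldots,\bar p_m\}$ attains $V_\infty$.

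Fix $i$ and all other rows of $\theta$. Let $\P^j$ be the distribution of the data when $\sigma_i=j$, and $\P^0$ its distribution when row $i$ is zero. By \eqref{eq-lik},
\[
{\rm KL}(\P^0,\P^j)=-\tfrac12\log(1-4b^2)\,\E^0N_{ij}\leq\eps^2\E^0N_{ij}.
\]
Since $1/m\leq1/k+3\eps$, for small $c_0$ we obtain
\[
\frac1m\sum_{j=1}^m{\rm KL}(\P^0,\P^j)\leq\frac{n\eps^{d+2}}m+c_0\leq5c_0\leq\frac18.
\]
Fix $t$. Given the seller's history before round $t$, let $g_j$ be the conditional expectation of $\varphi_i(X_t)\one\{p_t\in\mbox{slot }j\}/(\omega\eps^d)$. These functions of the history are nonnegative, do not depend on $\theta$ and satisfy $\sum_jg_j\leq1$. Pinsker's and Jensen's inequalities give $m^{-1}\sum_j\E^jg_j\leq1/m+1/4\leq3/4$. A price outside slot $\sigma_i$ loses $b\varphi_i(X_t)$ in cell $i$. Summing over $i$ and $t$, the average regret is at least $nb\omega/4\geq cn\rho_{\rm U}$.

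\medskip\noindent\textbf{Step 3: Planting a menu.}
We allow menus of size $k'\geq k$ in this step, for use in Appendix~\ref{app-large}. In the present proof $k'=k$.

Split the first $kK_0$ slots into groups $G_1,\ldots,G_k$ of size $K_0=\lfloor K/(2k)\rfloor$, and set $\theta_{ij}=0$ in the other columns. Let $\nu$ be a distribution on $[0,1]$, and let $h_1,\ldots,h_k\colon[0,1]\to[-1,1]$ have $\nu$-mean zero. Under $\P_0$, the entries of $\theta$ in the first $kK_0$ columns are i.i.d.\ from $\nu$. For $T=\{j_1,\ldots,j_k\}$ with $j_a\in G_a$, the prior under $\P_T$ has density
\[
\prod_{i=1}^M\Big\{1+\prod_{a=1}^kh_a(\theta_{ij_a})\Big\}
\]
with respect to the prior under $\P_0$. Its rows are i.i.d. If $J\subset[kK_0]$ does not contain $T$, the entries in the columns $J$ are still i.i.d.\ from $\nu$. We write ${\rm avg}_T$ for the average over the $K_0^k$ choices of $T$.

Let $e_T(J)=\E_T\max_{j\in J}\theta_{1j}$, where an empty maximum is zero. We take $\nu$ and $h_a$ from Lemma~\ref{lem-prior}, with $D=\lceil(2d+2+k)\log_3K\rceil$. Then
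\begin{equation}\label{eq-gap}
e_T(T)-e_T(J)\geq\Gamma\one\{T\not\subset J\}\quad\mbox{whenever }|J|\leq k',
\end{equation}
with $\Gamma\geq c(\log K)^{-k}$.

Let $\widehat S$ be any menu of size at most $k'$ computed from the data, and let $\widehat J\subset[kK_0]$ index the slots that it meets. With $\bar\theta(J)=M^{-1}\sum_i\max_{j\in J}\theta_{ij}$, we have
\[
V(\widehat S)\leq\tfrac12+b\omega\bar\theta(\widehat J)\quad\mbox{and}\quad V_k\geq\tfrac12+b\omega\bar\theta(T).
\]
Each $\bar\theta(J)$ averages $M$ independent variables in $[0,1]$. For $K$ large,
\begin{equation}\label{eq-largeK}
\E_T\max_{|J|\leq k'}|\bar\theta(J)-e_T(J)|\leq C\Big(\frac{k'\log K}M\Big)^{1/2}\leq\frac\Gamma{20}\quad\mbox{and}\quad\Big(\frac{k'}{K_0}\Big)^k\leq\frac14.
\end{equation}
It follows that
\begin{equation}\label{eq-loss}
\E_T\{V_k-V(\widehat S)\}\geq b\omega\Gamma\big\{\P_T(T\not\subset\widehat J)-1/10\big\}.
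\end{equation}

By \eqref{eq-lik}, the entries of $\theta$ are independent given the data under $\P_0$, for any policy. For $j\in G_a$, define
\[
U_{ij}=\E_0\{h_a(\theta_{ij})\mid\mbox{data}\},\qquad W_{iT}=\prod_{j\in T}U_{ij}.
\]
The likelihood ratio of the data between $\P_T$ and $\P_0$ is then $\prod_i(1+W_{iT})$. Since $\log(1+w)\geq w-w^2$ for $|w|\leq1/2$, this ratio is at least $e^{-3/4}$ on the event
\[
\mathcal E_T=\Big\{\Big|\sum_iW_{iT}\Big|\leq\frac12,\ \sum_iW_{iT}^2\leq\frac14\Big\}.
\]
We prove in Step 4 that
\begin{equation}\label{eq-key}
{\rm avg}_T\,\P_0(\mathcal E_T^c)\leq1/4.
\end{equation}
The set $\widehat J$ contains at most a fraction $(k'/K_0)^k\leq1/4$ of the sets $T$. Hence ${\rm avg}_T\,\P_T(T\not\subset\widehat J)\geq e^{-3/4}/2>1/5$, and \eqref{eq-loss} gives
\begin{equation}\label{eq-final}
{\rm avg}_T\,\E_T\{V_k-V(\widehat S)\}\geq b\omega\Gamma/10.
\end{equation}
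This is a lower bound of $c\Lambda^{-k}\rho$ under protocol (C). Under protocol (A), $X_t$ is independent of $(\theta,S_t)$, so $\E_Tf_\theta(X_t,p_t)\leq\E_TV(S_t)$. Applying \eqref{eq-final} to each $S_t$ gives the lower bound $c\Lambda^{-k}n\rho$.

\medskip\noindent\textbf{Step 4: Verifying \eqref{eq-key}.}
All probabilities in this step are under $\P_0$. Let $u_{ij}(N)$ be the conditional mean of $h_a(\theta_{ij})$ given $Z_{ij1},\ldots,Z_{ijN}$. By \eqref{eq-lik}, $U_{ij}=u_{ij}(N_{ij})$. Let $\mathcal F$ be the event that every box has at most $K^2/2$ source observations and that
\[
|u_{ij}(N)|\leq\eps^{d+1}\quad\mbox{for all }i\leq M,\ j\leq kK_0,\ N\leq K^2.
\]
By Lemma~\ref{lem-flat} and Chernoff's bound, for $K$ large,
\begin{equation}\label{eq-F}
\P_0(\mathcal F^c)\leq2K^{2d+2}3^{-D}+K^{d+1}e^{-K^2/12}\leq3K^{-k}.
\end{equation}
Call slot $j$ \emph{light} if every box $(i,j)$ has at most $K^2/2$ target observations. If $\mathcal F$ holds and $T$ contains a light slot, then $\sum_i|W_{iT}|\leq M\eps^{d+1}=\eps$, so $\mathcal E_T$ holds.

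\medskip\noindent\textbf{Step 4.1: Protocol (C) with $k\leq d$.}
Here $n\eps^d\leq c_0K^2$. Except with probability $Me^{-K^2/12}$, every cell receives at most $K^2/2$ target customers, and all slots are light. Together with \eqref{eq-F}, this proves \eqref{eq-key}.

\medskip\noindent\textbf{Step 4.2: Protocol (A).}
Here $n\leq c_0K^{d+3}$. Let $\tau=\lfloor K^{d+2}/4\rfloor$. The number of slots met by more than $\tau$ of the menus $S_1,\ldots,S_n$ is at most $kn/(\tau+1)\leq4kc_0K\leq K_0/10$.

Fix $(i,j)$ and consider the first $\tau$ rounds whose menu meets slot $j$, or all such rounds if there are fewer. Each menu is chosen before its covariate is drawn. The number of these rounds with a covariate in cell $i$ is therefore stochastically dominated by a binomial variable with parameters $\tau$ and $1/M$, whose mean is at most $K^2/4$. Except with probability $K^{d+1}e^{-K^2/12}$, every slot met by at most $\tau$ menus is thus light. In that case at least nine tenths of $G_1$ is light, and so
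\[
{\rm avg}_T\,\P_0(\mathcal E_T^c)\leq1/10+3K^{-k}+K^{d+1}e^{-K^2/12}\leq1/4.
\]

\medskip\noindent\textbf{Step 4.3: Protocol (C) with $k>d$.}
Now the seller can make every slot fail to be light, and we instead bound her total information about each row. For $i\neq i'$, independence given the data yields
\[
\E_0(W_{iT}W_{i'T})=\E_0\prod_{a=1}^kh_a(\theta_{ij_a})h_a(\theta_{i'j_a})=0.
\]
By Chebyshev's and Markov's inequalities, $\P_0(\mathcal E_T^c)\leq8\sum_i\E_0W_{iT}^2$. Write $U_i=(U_{ij})_{j\leq kK_0}$. Averaging over $T$ gives
\begin{equation}\label{eq-moment}
{\rm avg}_T\,\P_0(\mathcal E_T^c)\leq\frac8{K_0^k}\sum_i\E_0\prod_{a=1}^k\sum_{j\in G_a}U_{ij}^2\leq\frac8{K_0^k}\sum_i\E_0\|U_i\|_2^{2k}.
\end{equation}

Let $\mathcal H_t$ be generated by all source and target covariates, the source prices, all auxiliary randomness and the signs used up to target round $t$. Define $U_i(t)$ in the same way as $U_i$, conditioning on $\mathcal H_t$. This is a vector-valued martingale with $U_i(n)=U_i$. We always have $\|U_i(0)\|_2^2\leq K$, and $\|U_i(0)\|_2\leq1$ on $\mathcal F$. By \eqref{eq-F},
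\begin{equation}\label{eq-start}
\E_0\|U_i(0)\|_2^{2k}\leq4.
\end{equation}

The martingale moves only when $X_t$ is in cell $i$, and then in at most one coordinate. If a sign $Z$ is revealed in box $(i,j)$, Bayes' formula shows that this coordinate changes by
\[
\frac{2bZ\,{\rm Cov}_0\{h_a(\theta_{ij}),\theta_{ij}\mid\mathcal H_{t-1}\}}{1+2bZ\,\E_0(\theta_{ij}\mid\mathcal H_{t-1})},
\]
which is at most $3b\leq\eps$ in absolute value.

Theorem 3.5 of \citet{pinelis} applies to a martingale that starts at zero in a Hilbert space and whose increments have norms bounded by constants $s_t$. It states that the norm exceeds $u$ with probability at most $2\exp\{-u^2/(2\sum_ts_t^2)\}$. Let $n_i$ be the number of target covariates in cell $i$. Applying the theorem conditionally on $\mathcal H_0$ and integrating the tail,
\[
\E_0\big\{\|U_i-U_i(0)\|_2^{2k}\mid\mathcal H_0\big\}\leq C(n_i\eps^2)^k.
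\]
Since $n_i$ is binomial with mean $n\eps^d$, we have $\E_0n_i^k\leq C(1+n\eps^d)^k$. Combining this with \eqref{eq-moment} and \eqref{eq-start},
\[
{\rm avg}_T\,\P_0(\mathcal E_T^c)\leq C\eps^{k-d}\big\{1+(n\eps^{d+2})^k\big\}=C\eps^{k-d}+C(n\eps^{d_k})^k\leq2Cc_0.
\]
Here $C$ does not depend on $c_0$, so \eqref{eq-key} holds for $c_0$ small.

\medskip\noindent\textbf{Step 5: The term $n^{-1/2}$.}
Redefine $\eps=1/(k+1)$, with the slots, $\psi_j$ and $b$ defined from $\eps$ as before. Let revenues be Bernoulli with mean
\[
f(x,p)=\frac12+b\sum_{j=1}^{k+1}\psi_j(x^{(1)})\psi_j(p),
\]
where $x^{(1)}$ is the first coordinate of $x$. Let $\mu$ be uniform and $\delta=1/(8\sqrt n)$. For $a\in\{1,2\}$, let $Q_a$ have density $1-\delta$ when $x^{(1)}$ is in slot $a$, and $1+\delta/k$ otherwise. Both instances are in $\mathcal I$.

Under $Q_a$, a menu of at most $k$ prices loses at least $b\eps\delta/2$ unless it meets every slot other than $a$. No such menu can do so for both values of $a$. The Kullback--Leibler divergence between the two distributions of the observations is at most $n\chi^2(Q_1,Q_2)\leq8n\delta^2=1/8$, so their total variation distance is at most $1/4$. Averaged over the two instances, every data-dependent menu thus loses at least $cn^{-1/2}$. Apply this to $\widehat S$ or to each $S_t$. Taking the larger of this bound and the bound of Step 3 proves (ii) and (iii).\qed

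\subsection{Auxiliary results}

\begin{lemma}\label{lem-prior}
For integers $k\geq2$ and $D\geq1$, there are a distribution $\nu$ on $[0,1]$ and functions $h_1,\ldots,h_k\colon[0,1]\to[-1,1]$ such that $\int u^sh_a(u)\,d\nu(u)=0$ for all $a$ and all integers $0\leq s<D$. Moreover, for $\theta_1,\ldots,\theta_k$ i.i.d.\ from $\nu$,
\[
\Gamma:=\E\Big\{\max_a\theta_a\prod_{a=1}^kh_a(\theta_a)\Big\}\geq cD^{-k},
\]
where $c$ depends only on $k$.
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution of $u=(1-\cos\phi)/2$ for $\phi$ uniform on $[0,\pi]$. Let $h_a(u)=\cos(D_a\phi)$, with integers $D_a\geq D$ chosen below. A polynomial in $u$ of degree less than $D$ is a cosine polynomial of degree less than $D$, which gives the orthogonality.

Since $\max_a\theta_a=\int_0^1(1-\prod_a\one\{\theta_a\leq u\})\,du$ and $\int_{[0,u]}h_a\,d\nu=\sin(D_a\phi)/(\pi D_a)$,
\[
\Gamma=-\frac{A}{2\pi^k\prod_aD_a},\qquad\mbox{where }A=\int_0^\pi\sin\phi\prod_{a=1}^k\sin(D_a\phi)\,d\phi.
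\]
If $k$ is even, take all $D_a=D$. We have $\int_0^\pi\sin^2(D\phi)\sin\phi\,d\phi=1+1/(4D^2-1)\geq1$. Jensen's inequality for the density $(\sin\phi)/2$ then gives $A\geq2^{1-k/2}$.

If $k$ is odd, take $D_1=\cdots=D_{k-1}=D$ and $D_k=(k-1)D+1$. Then $\sin\phi\,\sin^{k-1}(D\phi)$ is a sine polynomial with leading term $\pm2^{1-k}\sin(D_k\phi)$, so $|A|=\pi2^{-k}$.

In both cases, change the sign of $h_1$ if necessary to make $\Gamma$ positive.
\end{proof}

\begin{lemma}\label{lem-flat}
Under $\P_0$, with $\nu$ and $h_a$ from Lemma~\ref{lem-prior}, for every $\eta>0$,
\[
\P_0\Big\{\max_{N\leq K^2}|u_{ij}(N)|>\eta\Big\}\leq2\cdot3^{-D}/\eta.
\]
\end{lemma}
\begin{proof}
Let $N=K^2$, so that $4b^2N\leq1/9$. By Bayes' formula,
\[
\E_0|u_{ij}(N)|=2^{-N}\sum_{z\in\{-1,1\}^N}\Big|\int h_a(u)\prod_{s=1}^N(1+2buz_s)\,d\nu(u)\Big|.
\]
Expand the product into monomials in $z$, which are orthonormal under the uniform distribution on $\{-1,1\}^N$. By the Cauchy--Schwarz inequality,
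\[
\big(\E_0|u_{ij}(N)|\big)^2\leq\sum_{s=0}^N\binom Ns(2b)^{2s}\Big(\int u^sh_a(u)\,d\nu(u)\Big)^2\leq\sum_{s\geq D}9^{-s}\leq4\cdot9^{-D}.
\]
The result follows from Doob's maximal inequality for the martingale $u_{ij}(\cdot)$.
\end{proof}

\section{Proof of Proposition \ref{prop-large}}\label{app-large}

\noindent\textbf{Proof of (i).}
Use the notation of Appendix~\ref{app-upper}, with $v(\emptyset)=0$. Start from $S=\emptyset$ and repeat the following step $k'$ times with new customers: probe the $K\leq\eps^{-d}$ sets $S\cup\{j\}$, and replace $S$ by the one with the largest estimate. Finish with the last line of Algorithm~\ref{alg-2}.

For every $S$, comparing the two sides cell by cell shows that
\[
v(S^*)-v(S)\leq\sum_{j\in S^*}\{v(S\cup\{j\})-v(S)\}.
\]
Let $\delta_s$ be the expectation of $v(S^*)-v(S)$ after $s$ steps. By Lemma~\ref{lem-probe}, $\delta_{s+1}\leq(1-1/k)\delta_s+C\Lambda^{3/2}\eps$, and so $\delta_{k'}\leq1/n+C\Lambda^{3/2}\eps$. Outside negligible events, the procedure uses at most $C\Lambda(k')^2\eps^{-(d+2)}\leq C\Lambda^3\eps^{-(d+2)}$ customers. Take the largest $L\geq1$ for which the last bound is at most $n$; the claim is trivial if there is none. Then
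\[
\mathcal L_k\leq C\Lambda^{3/2}(\Lambda^3/n)^{1/(d+2)}\leq C\Lambda^{5/2}n^{-1/(d+2)}.
\]

\medskip\noindent\textbf{Proof of (ii).}
Repeat Steps 1, 3 and 4.3 of Appendix~\ref{app-lower} with $\rho=n^{-1/d_k}$ and a different prior. Let $\nu$ be uniform on $\{0,1\}$, let $h_1(u)=2u-1$, and let $h_a(u)=1-2u$ for $a\geq2$.

Since $\prod_ah_a(0)=-1$, under $\P_T$ every row has an entry equal to one in a column of $T$. Thus $V_k=V_\infty$ and $e_T(T)=1$. If $T\not\subset J$, then $e_T(J)=1-2^{-|J|}$. Hence \eqref{eq-gap} holds with $\Gamma=2^{-k'}$.

As $K\geq n^{1/(d+3)}$, we have $k'\leq k+(\log K)/4$ and $\Gamma\geq2^{-k}K^{-1/4}$. Since $M\geq K$, \eqref{eq-largeK} holds for $K$ large, uniformly in $k'$. Step 4.3 used Lemma~\ref{lem-prior} only to obtain \eqref{eq-start}, which now holds because $n_P=0$ implies $U_i(0)=0$. Therefore \eqref{eq-final} applies and gives the bound $c2^{-k'}n^{-1/d_k}$.\qed

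\end{document}
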